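# Square-Root Competitive Resource Provisioning across Timescales via Perturbed Leaders

Claude

*Autonomous unpublished manuscript*

***Abstract*—An edge network provisions integer resources on a slow timescale, before it sees the workload that a fast timescale will distribute. We study the best horizon-independent competitive ratio for this task in the model of You, Jiao, Bhattacharya and Zhang. Let $n$ be the number of cloudlets. Let $\rho$ and $\theta$ bound, relative to the switching cost, the per-frame price of one virtual machine and the per-frame loss caused by lacking it. For bounded $\rho$, we prove that the optimal randomized ratio against an oblivious adversary is $\Theta(\sqrt n+\theta)$. The upper bound allows arbitrary delays, workloads, capacities and machine sizes. It rests on a general theorem: if each step's costs are seen before the decision, then provisioning with switching costs and time-varying prices has an $O(\sqrt n)$-competitive algorithm for every nonincreasing service cost, convex or not. The same theorem gives ratio $O((1+\rho+\theta)\sqrt n)$ for decisions made in advance on any number of timescales. Our algorithms do not run in polynomial time.**

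## I. Introduction

Requests in an edge network can be redirected almost at once, whereas virtual machines (VMs) take time to start. Operators therefore fix their resources for a whole *frame* and distribute workload in each of its *slots*. You et al. [1] formalized this problem with arbitrary time-varying inputs and gave a competitive ratio independent of the time horizon. Their ratio is a product of three factors, which account for deciding in advance, for switching, and for integrality. It depends on the capacities and on the smallest delay, and its second factor alone is linear in the number $n$ of cloudlets.

We ask what the best horizon-independent ratio is, and how much it depends on what the fast timescale does. There are three obstacles. First, the problem contains online set cover with exponentially many elements, so rounding a fractional solution can lose a factor linear in $n$. Second, resources are released and bought again indefinitely, at unrelated costs and rates, so the number of purchasing decisions is unbounded. Third, every correction of the provisioning comes one frame late, which appears to multiply the ratio by the loss per frame.

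Existing results do not overcome these obstacles together. Covering with arbitrary constraints admits a ratio linear in the number of variables per constraint [2]. For online set cover with $n$ sets, the randomized ratio is $\sqrt n$ up to logarithmic factors [3], but there each set is bought once and kept.

Our contributions are as follows. The parameters $\rho$ and $\theta$ are defined in (2).

- **Covering with expiring variables.** We give a $32\sqrt N$-competitive algorithm for arbitrary upward-closed constraints when at most $N$ variables are live at a time. The total number of variables is unrestricted (Theorem 1).
- **Arbitrary fast timescales.** If more resources never increase the service cost, we obtain ratio $O(\sqrt n)$ when the current costs are visible. For decisions made in advance, with a separate timescale for each resource, the ratio is $O((1+\rho+\theta)\sqrt n)$ (Theorem 2).
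- **An additive price for unknown workload.** If all resources share their frames and the service cost has diminishing returns, as in [1], the ratio improves to $O((1+\rho)\sqrt n+\theta)$ (Theorem 3).
- **Lower bounds.** For bounded $\rho$, the last ratio is optimal in the model of [1]. Without diminishing returns it is unattainable (Theorems 4 and 5).

All upper bounds use randomization and unrestricted computation.

## II. Model Formulation

### A. Settings and Notations

**Resources and Timescales.** There are $n$ resources, indexed by $j\in J$. Resource $j$ has integer capacity $C_j$ and unit switching cost $c_j>0$. Let $Y=\prod_j\{0,\dots,C_j\}$. Time runs in steps $t=1,\dots,T$, and each resource has its own partition of the steps into consecutive *frames*.

**Prices and Service Costs.** Step $t$ brings prices $b_{jt}\ge0$ and a nonincreasing *service cost* $g_t:Y\to[0,\infty)$. We write $\wedge$ and $\vee$ for coordinatewise minimum and maximum. We extend $g_t$ to $\mathbb Z_{\ge0}^n$ by $g_t(y)=g_t(y\wedge C)$, and put
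$$\Delta_jg_t(y)=g_t(y)-g_t(y+\mathbf 1_j).$$
We say that $g_t$ has *diminishing returns* if every $\Delta_jg_t$ is nonincreasing.

**The Edge Problem.** In the problem $\mathbf{P_L}$ of [1], each step is one frame, made of slots $\tau\in S_t$. We index decisions by the frame they serve. The service cost is
$$g_t(y)=\sum_{\tau\in S_t}\min_{f\ge0}\Big\{\sum_{i,j}a_{ijt\tau}f_{ij}+\sum_jd_j\Big(\sum_if_{ij}-e_jy_j\Big)^+:\ \sum_jf_{ij}\ge\lambda_{it\tau}\ \forall i\Big\}.\tag{1}$$
Here $\lambda$ is workload, $a$ is delay, $e_j$ is the workload one VM can process, and $d_j$ is the loss per unit of unserved workload. All are nonnegative. Given $y$, the fast timescale attains (1) by solving one linear program per slot.

**Risk Parameters.** The numbers $\rho$ and $\theta$ satisfy, for every resource $j$ and each of its frames $F$,
$$\sum_{t\in F}b_{jt}\le\rho\,c_j,\qquad\sum_{t\in F}\max_y\Delta_jg_t(y)\le\theta\,c_j.\tag{2}$$

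**Lemma 1.** *The function (1) is nonincreasing, has diminishing returns, and satisfies $\Delta_jg_t\le|S_t|d_je_j$.*

*Proof.* See Appendix A. □

For $\mathbf{P_L}$ we may thus take $\rho=\max_{j,t}b_{jt}/c_j$ and $\theta=\max_{j,t}|S_t|d_je_j/c_j$.

### B. Problem Formulation

Starting from $y_0=0$, we choose $y_t\in Y$ to minimize $\mathrm{Cost}(y)=P(y)+Q(y)$, where
$$P(y)=\sum_t\big[c\cdot(y_t-y_{t-1})^++b_t\cdot y_t\big],\qquad Q(y)=\sum_tg_t(y_t).$$
OPT is the minimum over all sequences, including those that change at every step.

An *informed* algorithm chooses $y_t$ after seeing $b_t$ and $g_t$. A *blind* algorithm keeps $y_{jt}$ constant on each frame of $j$, and chooses this value before the frame begins. The setting of [1] is blind.

An algorithm is *$\gamma$-competitive* if its expected cost is at most $\gamma\,\mathrm{OPT}$ on every input fixed independently of its random choices. There is no additive constant.

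## III. Online Learning Framework

We transform provisioning into a covering problem and solve it by Algorithm 1, which gives an informed sequence $z$. Delaying $z$ gives a blind algorithm. Algorithms 2 and 3 then add a random reserve that absorbs most of the loss caused by the delay.

### A. Problem Transformation

**Covering with Expiring Variables.** An instance is a finite sequence of events $\ell=1,2,\dots$ of three kinds.

- A *birth* introduces a variable $v$ with a finite set $K_v\subset\{2^k:k\in\mathbb Z\}$ of levels. Its value $x_v\in\{0\}\cup K_v$ starts at zero.
- A *request* is a nonempty upward-closed set of assignments to the live variables. The algorithm must raise live variables until it is satisfied.
- An *expiry* ends the life of one variable.

Values never decrease, and the cost is $\sum_vx_v$. At most $N$ variables are live at once. We denote the offline optimum by $\mathrm{OPT}_{\rm cov}$.

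**Leases.** For each $j$, divide the steps online into *leases*. Step $t$ joins the current lease if the prices of that lease, including $b_{jt}$, sum to at most $c_j$. Otherwise it begins a new lease. For a lease $v$ of resource $j$ that begins at step $t$, define
$$c_v=c_j,\qquad w_v=c_j+\max\{c_j,b_{jt}\},\qquad\bar y_v=\max_{t'\in v}y_{jt'}.$$

**Lemma 2.** *Every sequence $y$ satisfies $\sum_vw_v\bar y_v\le4P(y)$. If $y$ is nondecreasing within each lease, then also $P(y)\le\sum_vw_v\bar y_v$.*

*Proof.* See Appendix A. □

Let $\lceil\cdot\rceil_2$ round a positive number up to a power of two, with $\lceil0\rceil_2=0$. Each lease becomes a variable with levels $\lceil kw_v\rceil_2$, $1\le k\le C_j$. The current lease $v$ of resource $j$ provides
$$z_j(x)=\min\{C_j,\lfloor x_v/w_v\rfloor\}$$
units. Step $t$ generates the following events, in order:

1. Finished leases expire, and then their successors are born.
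2. A variable $\nu_t$ is born. Its levels are the positive numbers among $\lceil g_t(y)\rceil_2$, $y\in Y$.
3. The request $x_{\nu_t}\ge g_t(z(x))$ arrives.
4. The variable $\nu_t$ expires.

The request is upward-closed because $g_t$ is nonincreasing, and $N=n+1$. We let $z_t$ be the value of $z(x)$ after this request, with $z_0=0$.

### B. The Clocked Perturbed Leader

Put $m=\sqrt N$. Let $\beta_v$ and $\varepsilon_v$ be the birth and expiry events of $v$. Thus $v$ is live after event $\ell$ exactly when $\beta_v\le\ell<\varepsilon_v$.

A *plan* at event $\ell$ is an assignment $\pi$ to the variables born so far that satisfies all requests so far. Every plan carries its own clock. Define the *load* of level $\kappa$ at age $s$ by
$$h(\kappa,s)=\begin{cases}\sqrt{\kappa/s}&\text{if }s<\kappa,\\0&\text{if }s\ge\kappa,\end{cases}$$
where $h(\kappa,0)=\infty$ for $\kappa>0$. Set $\sigma_0(\pi)=0$. Let $\sigma_\ell(\pi)$ be the least $\sigma\ge\sigma_{\ell-1}(\pi)$ such that
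$$\sum_{v\text{ live after }\ell}h\big(\pi_v,\ \sigma-\sigma_{\beta_v-1}(\pi)\big)\le m.\tag{3}$$
This number exists because the sum is nonincreasing, right-continuous and eventually zero. The *age* of $v$ in $\pi$ after event $\ell$ is $\sigma_\ell(\pi)-\sigma_{\beta_v-1}(\pi)$.

Given multipliers $\xi_{v,\kappa}\in[0,1]$, the *value* of a plan is
$$V_\ell(\pi)=\sum_{v:\,\pi_v>0}\xi_{v,\pi_v}\pi_v+m\,\sigma_\ell(\pi)+\sum_{v:\,\varepsilon_v\le\ell}\pi_v.\tag{4}$$
The *leader* $\pi^\ell$ is the plan of least value.

> **Algorithm 1: Clocked Perturbed Leader**
>
> 1. When $v$ is born, draw independent multipliers $\xi_{v,\kappa}$, $\kappa\in K_v$, with $\Pr[\xi_{v,\kappa}\le u]=u^4$ on $[0,1]$.
> 2. When a request arrives as event $\ell$, compute the leader $\pi^\ell$.
> 3. Set $x_v\leftarrow\max\{x_v,\pi^\ell_v\}$ for every live $v$.

Following a perturbed leader is a classical method [4]. The clock is what makes it work with unboundedly many variables. Loads measure how quickly choices may leave the leader, and (3) caps their sum over all cost scales together. Meeting this cap costs any plan only a constant factor.

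### C. Decomposition across Timescales

Suppose now that every step is a frame and that a bound $\theta\ge1$ is known. Put
$$\alpha=(4n)^{1/4}-1,\qquad R=\tfrac12\ln(n+1).$$
We maintain a fractional vector $p$, initially zero.

> **Algorithm 2: Learning the Reserve, after frame $t$**
>
> 1. Set $p_j\leftarrow0$ for each $j$ whose lease begins at $t$.
> 2. Among the $u\in Y$ with $\sum_jp_j\Delta_jg_t(u)\le g_t(u)$, choose one that maximizes $g_t(u)$. (The vector $u=C$ always qualifies.)
> 3. Put $G_t=g_t(u)$ and $\mu_j=\Delta_jg_t(u)/(\theta c_j)\in[0,1]$.
> 4. For every $j$, set $p_j\leftarrow\big(p_j+\frac{G_t}{\theta nc_j}\big)(1+\alpha\mu_j)$.

> **Algorithm 3: Sampling and Provisioning, after frame $t$**
>
> 1. Give each new lease $v$ an independent unit-rate Poisson process $\Pi_v$.
> 2. Set $r_{jt}=\Pi_v(Rp_j)$, where $v$ is the lease of $j$ that contains $t$.
> 3. Provision $y_{t+1}=(z_t+r_t)\wedge C$.

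Initially $r_0=y_1=0$.

## IV. Competitive Analysis

The informed sequence satisfies the chain
$$\mathbb E\,\mathrm{Cost}(z)\ \le\ \mathbb E\sum_vx_v\ \le\ 32\sqrt{n+1}\,\mathrm{OPT}_{\rm cov}\ \le\ 256\sqrt{n+1}\,\mathrm{OPT}.\tag{5}$$
The outer inequalities come from the transformation. The middle one is the main step.

### A. Covering Ratio

**Theorem 1.** *Algorithm 1 is $32\sqrt N$-competitive for covering with expiring variables.*

*Proof.* See Appendix B. □

### B. Arbitrary Nonincreasing Service Costs

**Theorem 2.** *For all prices and all nonincreasing service costs, the informed sequence $z$ is $256\sqrt{n+1}$-competitive. For any partitions into frames satisfying (2), there is a blind algorithm with ratio $256(1+\rho+\theta)\sqrt{n+1}$. Neither algorithm needs to know $T$, $\rho$ or $\theta$.*

*Proof.* See Appendix C. □

### C. Diminishing Returns

**Theorem 3.** *Suppose that every step is a frame, every $g_t$ has diminishing returns, and $\theta$ is known. Then Algorithms 1–3, run with $\max\{1,\theta\}$, form a blind algorithm with ratio*
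$$O\big((1+\rho)\sqrt n+\theta\big).$$
*If $b_t$ is posted before frame $t$, a variant has ratio $O(\sqrt n+\theta)$ for arbitrary prices.*

*Proof.* See Appendix D. □

## V. Lower Bounds

**Theorem 4.** *Fix $\theta>0$ and consider $\mathbf{P_L}$ with zero prices and $C_j=c_j=e_j=1$.*

1. *Every randomized algorithm, even an informed one, has ratio $\Omega(\sqrt n)$.*
2. *Every blind randomized algorithm has ratio at least $\theta$.*
3. *Every deterministic algorithm has ratio at least $n$.*

*Proof.* See Appendix E. □

Up to logarithmic factors, part 1 is the set cover bound of [3]. We give a proof because we need it without those factors. Its instances use time-varying delays and exponentially many frames. Parts 2 and 3 use standard arguments.

Lemma 1 and Theorems 3 and 4 together settle the edge problem for bounded $\rho$.

**Corollary 1.** *For each fixed $\rho\ge0$, the optimal ratio of blind randomized algorithms for $\mathbf{P_L}$ is $\Theta(\sqrt n+\theta)$, uniformly over $n\ge1$ and $\theta>0$.*

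**Theorem 5.** *Let $\theta\ge1$ and $\rho\le\theta\le(1+\rho)\sqrt n$, with $n$ sufficiently large. For general nonincreasing service costs, every blind randomized algorithm has ratio*
$$\Omega\Big(\sqrt{(1+\rho)\,\theta\,n/\log n}\Big),$$
*even if every step is a frame.*

*Proof.* See Appendix E. □

When $\rho=\theta$, the blind ratio in Theorem 2 is therefore optimal within $O(\sqrt{\log n})$. When $\rho=0$ and $\theta=\sqrt n$, the lower bound has order $n^{3/4}/\sqrt{\log n}$, so Theorem 3 fails without diminishing returns.

## VI. Related Work

**Provisioning with Switching Costs.** Lin et al. [5] obtained a constant ratio for one resource with convex costs. Albers and Quedenfeld [6] obtained deterministic ratios linear in the number of server types. Buchbinder, Chen and Naor [7] treated covering with service and switching costs by regularization, and their integral guarantee depends on the size of the set system. Goel, Chen and Wierman [8] studied decomposition across timescales using predictions. You et al. [1] introduced $\mathbf{P_L}$ and asked how single-timescale methods can be carried to two timescales. Our delay argument in Theorem 2 extends their learning approximation. Their algorithm, unlike ours, runs in polynomial time.

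**Online Covering.** The set cover ratio of Alon et al. [9] grows with the logarithm of the number of elements, which can be linear in $n$. The closest work is that of Doron-Arad and Naor [3] on the square-root behavior of set cover. They also show that algorithms with $\mathrm{poly}(n)$ memory have ratio $\Omega(n/\log n)$, so Theorem 1 cannot be achieved with $\mathrm{poly}(N)$ memory. Bounds in terms of the total number of variables do not suffice for provisioning, because the number of leases grows with $T$.

Koufogiannakis and Young [2] gave a $\Delta$-competitive algorithm for arbitrary constraints on $\Delta$ variables each, which yields $O(n)$ through our transformation. They asked for which classes randomization does better. Theorem 1 supplies such a class.

**Online Learning and Submodularity.** The idea of exposing one perturbation at a time comes from Kalai and Vempala [4]. Algorithm 2 is a Winnow-type update [10] applied to Wolsey's inequalities [11], which Gupta and Levin [12] also used online. The Poisson argument in Appendix D follows Calinescu et al. [13].

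## VII. Conclusion

When the per-frame price is at most a constant times the switching cost, two-timescale edge provisioning has optimal randomized ratio $\Theta(\sqrt n+\theta)$. The cost of unknown workload is thus added to the cost of integer provisioning. With the current costs visible, the $O(\sqrt n)$ bound needs nothing from the fast timescale except monotonicity. We have not determined the optimal dependence of $\mathbf{P_L}$ on large, unannounced prices.

## Appendix

### A. Proofs of Lemmas 1 and 2

*Lemma 1.* It suffices to treat one slot. By linear programming duality, its cost is
$$g(y)=\max_{0\le\varphi\le d}\Big[D(\varphi)-\sum_je_jy_j\varphi_j\Big],\qquad D(\varphi)=\sum_i\lambda_i\min_j(a_{ij}+\varphi_j).$$
Hence $g$ is convex and $0\le\Delta_jg\le d_je_j$.

Consider one of the minima in $D$. Its value at $\varphi\wedge\varphi'$ is the smaller of its values at $\varphi$ and $\varphi'$, and its value at $\varphi\vee\varphi'$ is at least the larger. Therefore
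$$D(\varphi\vee\varphi')+D(\varphi\wedge\varphi')\ge D(\varphi)+D(\varphi').$$
Let $\varphi,\varphi'$ be optimal for $y,y'$. Use $\varphi\vee\varphi'$ for $y\wedge y'$, and $\varphi\wedge\varphi'$ for $y\vee y'$. The rearrangement inequality in each coordinate gives
$$g(y\wedge y')+g(y\vee y')\ge g(y)+g(y').$$
So $\Delta_jg$ is nonincreasing in the coordinates other than $j$. By convexity it is also nonincreasing in $y_j$. Truncation at $C$ preserves these properties. □

*Lemma 2.* A lease whose first price exceeds $c_j$ consists of one step. Every other lease has total price at most $c_j$. In both cases the total price is at most $w_v-c_j$. If $y$ is nondecreasing within $v$, its switching cost there is at most $c_j\bar y_v$. This proves the second claim.

For the first claim, let $P_v$ be the part of $P(y)$ incurred by resource $j$ during $v$. If the first price exceeds $c_j$, then $w_v\bar y_v\le2P_v$. Otherwise $w_v=2c_j$. If $v$ is the first lease of $j$, then $c_j\bar y_v\le P_v$ because $y_0=0$.

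In the remaining case, let $v'$ be the preceding lease. Consider the steps from the start of $v'$ to a step of $v$ that attains $\bar y_v$. Their prices sum to more than $c_j$. Let $u$ be the least value of $y_{jt}$ on these steps. Their operating cost is at least $c_ju$, and their switching cost is at least $c_j(\bar y_v-u)$. Thus $w_v\bar y_v\le2(P_{v'}+P_v)$. Each $P_v$ is used at most twice. □

### B. Proof of Theorem 1

Append expiry events for all variables still live at the end. Let $W_\ell=\min_\pi V_\ell(\pi)$, with $W_0=0$, and let $W$ be its final value. Plans exist, since the highest levels satisfy every request. There are finitely many plans and the multipliers are independent and continuous, so all leaders are almost surely unique. The algorithm is feasible because it dominates the leader on the live variables.

**Step 1: Restricting a plan.** Let $\pi$ be a plan at event $\ell$, and let $k\le\ell$. Its restriction to the variables born by event $k$ is a plan at $k$, with the same clock up to $k$. By (4),
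$$V_\ell(\pi)\ge W_k+m\big(\sigma_\ell(\pi)-\sigma_k(\pi)\big)+\sum_{v:\,k<\varepsilon_v\le\ell}\pi_v.\tag{6}$$
In particular, $W_\ell$ is nondecreasing in $\ell$. Both facts hold for all multipliers in $[0,1]$.

**Step 2: The cost of the clock.** Let $\pi$ be an optimal offline assignment. For every $\sigma\in[\sigma_{\ell-1}(\pi),\sigma_\ell(\pi))$, the sum in (3) exceeds $m$. Integrating over all these intervals gives
$$m\,\sigma_{\rm final}(\pi)\le\sum_v\int_0^\infty h(\pi_v,s)\,ds=2\sum_v\pi_v.$$
Each of the other two terms of (4) is at most $\sum_v\pi_v$. Hence
$$W\le4\,\mathrm{OPT}_{\rm cov}.\tag{7}$$

**Step 3: Classifying purchases.** An *option* is a pair $o=(v,\kappa)$ with $\kappa\in K_v$, and its cost is $\kappa$. Write $o\in\pi^\ell$ if $\pi^\ell_v=\kappa$. The algorithm pays at most the total cost of the options that belong to some leader while their variable is live.

Suppose that $v$ is live after $\ell$ and $o\in\pi^\ell$. Call $o$ *settled at $\ell$* if $\xi_o^2\kappa$ is at most the age of $v$ in $\pi^\ell$ after $\ell$. Every option counted above falls into at least one of three classes:

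- **(I)** It is settled at some event.
- **(II)** It belongs to $\pi^{\varepsilon_v}$.
- **(III)** For some $\ell$ with $\beta_v<\ell\le\varepsilon_v$, it belongs to $\pi^{\ell-1}$, is not settled at $\ell-1$, and does not belong to $\pi^\ell$.

**Step 4: Class (I).** Put $A_v=(W_{\varepsilon_v-1}-W_{\beta_v-1})/m$. Each increment $W_\ell-W_{\ell-1}$ is counted by at most $N$ variables, so $\sum_vA_v\le NW/m$.

Let $A^o$ be the value of $A_v$ when $\xi_o$ is replaced by zero. It is independent of $\xi_o$. Also $A^o\le A_v$, because the replacement leaves $W_{\beta_v-1}$ unchanged and cannot increase $W_{\varepsilon_v-1}$.

A leader containing $o$ remains a minimizer after this replacement, and its clock does not change. Apply (6) with $k=\beta_v-1$ to the modified multipliers. It shows that, while $v$ is live, its age in such a leader is at most $A^o$.

An option in class (I) therefore has $\xi_o\le\sqrt{A^o/\kappa}$. Given the other multipliers, this event has probability $\min\{1,(A^o/\kappa)^2\}$. The expected cost of the class is at most
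$$\mathbb E\sum_v\sum_{\kappa\in K_v}\min\{\kappa,A_v^2/\kappa\}\le3\,\mathbb E\sum_vA_v\le\frac{3N}{m}\,\mathbb EW.\tag{8}$$
For the first inequality, suppose $A_v>0$ and take the power of two $\kappa_0$ with $\kappa_0\le A_v<2\kappa_0$. The inner sum is at most $2\kappa_0+A_v^2/\kappa_0\le3A_v$.

**Step 5: Class (II).** Each variable has at most one option in this class. By (6), its cost is at most $W_{\varepsilon_v}-W_{\varepsilon_v-1}$. The class costs at most $W$.

**Step 6: Class (III).** Fix $\ell$ and an option $o=(v,\kappa)$ with $v$ live after $\ell-1$. Condition on all multipliers except $\xi=\xi_o$.

As a function of $\xi$, the value of a plan has slope $\kappa$ if the plan contains $o$, and slope zero otherwise. So there are thresholds $\zeta,\zeta'\in[0,1]$ such that, apart from a null set,
$$o\in\pi^{\ell-1}\iff\xi<\zeta,\qquad o\in\pi^\ell\iff\xi<\zeta'.$$
The option can leave the leader at $\ell$ only if $\zeta'<\zeta$, so assume this.

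For all $\xi<\zeta$, the leader $\pi^{\ell-1}$ is the same plan. Let $s$ be the age of $v$ in that plan after $\ell-1$, and let $h_o=h(\kappa,s)$. If $o$ is not settled at $\ell-1$, then $s<\xi^2\kappa\le\kappa$, and so $h_o\xi>1$. The event $B_{o,\ell}$ described in (III) thus satisfies
$$\Pr[B_{o,\ell}]\le\int_{\zeta'}^{\zeta}4u^3\,\mathbf 1[h_ou>1]\,du\le4h_o\int_{\zeta'}^{\zeta}u^4\,du.\tag{9}$$

The increment $W_\ell-W_{\ell-1}$ is a nonnegative continuous function of $\xi$. It is constant on $[0,\zeta']$ and has slope $-\kappa$ on $[\zeta',\zeta]$. For $\xi<\zeta$, it is therefore at least $\kappa(\zeta-\max\{\xi,\zeta'\})$. It follows that
$$\mathbb E\big[\mathbf 1[\xi<\zeta]\,(W_\ell-W_{\ell-1})\big]\ge\kappa\int_{\zeta'}^{\zeta}\Pr[\xi\le u]\,du=\kappa\int_{\zeta'}^{\zeta}u^4\,du.\tag{10}$$

Combine (9) and (10) and remove the conditioning:
$$\kappa\Pr[B_{o,\ell}]\le4\,\mathbb E\big[h_o\,\mathbf 1[o\in\pi^{\ell-1}]\,(W_\ell-W_{\ell-1})\big].$$
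By (3), the loads of the live options in $\pi^{\ell-1}$ sum to at most $m$. Summing over $o$ and $\ell$ bounds the expected cost of class (III) by $4m\,\mathbb EW$.

**Step 7: The total.** Adding the three classes and using (7),
$$\mathbb E\sum_vx_v\le\Big(\frac{3N}m+1+4m\Big)\mathbb EW\le4(7\sqrt N+1)\,\mathrm{OPT}_{\rm cov}\le32\sqrt N\,\mathrm{OPT}_{\rm cov}.\qquad\square$$

### C. Proof of Theorem 2

The sequence $z$ is nondecreasing within leases, with $w_v\bar z_v\le x_v$ and $g_t(z_t)\le x_{\nu_t}$. Lemma 2 gives the first inequality of (5).

Let $y^*$ be optimal. Assign $\lceil w_v\bar y^*_v\rceil_2$ to each lease $v$ and $\lceil g_t(y_t^*)\rceil_2$ to each $\nu_t$. This satisfies all requests and, by Lemma 2, costs at most $8P(y^*)+2Q(y^*)\le8\,\mathrm{OPT}$. Together with Theorem 1, this proves (5).

For the blind algorithm, simulate $z$ as the inputs are revealed. On a frame $F$ of resource $j$ that begins at $t_0$, set $y_{jt}=z_{j,t_0-1}$. Each coordinate of $y$ follows a subsequence of the same coordinate of $z$, so its switching cost is no greater.

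Let $U_F$ and $D_F$ be the total upward and downward movement of $z_j$ at the steps of $F$. Throughout $F$ we have $z_{jt}-y_{jt}\le U_F$ and $y_{jt}-z_{jt}\le D_F$. Moreover,
$$g_t(y_t)-g_t(z_t)\le g_t(y_t)-g_t(y_t\vee z_t)\le\sum_j(z_{jt}-y_{jt})^+\max_u\Delta_jg_t(u).\tag{11}$$
By (2), the extra service and operating cost attributed to $(j,F)$ is at most $c_j(\theta U_F+\rho D_F)$. Since $z_0=0$, each coordinate moves down in total by no more than it moves up. Hence $\mathrm{Cost}(y)\le(1+\rho+\theta)\,\mathrm{Cost}(z)$. □

### D. Proof of Theorem 3

Assume $\theta\ge1$. Let $y^*$ be optimal and put $B=\sum_vc_v\bar y_v^*$. Since $w_v\ge2c_v$, Lemma 2 gives $B\le2P(y^*)$.

Algorithm 2 is deterministic. At frame $t$, let $p$ denote its vector after line 1, and write $\bar y_j^*$ for $\bar y_v^*$, where $v$ is the current lease of $j$.

**Step 1: Total learning loss.** We show that
$$\sum_tG_t\le42\,\theta\,\mathrm{OPT}.\tag{12}$$
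Assign each frame to the first of the following types that applies.

*Type 1: $G_t\le2g_t(y_t^*)$.* These frames contribute at most $2Q(y^*)$.

*Type 2: $p_j+G_t/(\theta nc_j)<\bar y_j^*/n$ for some $j$.* Charge the frame to the current lease $v$ of $j$. Every frame charged to $v$ increases $p_j$ by at least $G_t/(\theta nc_j)$. The defining inequality at the last such frame shows that their values $G_t$ sum to at most $\theta c_v\bar y_v^*$. This type contributes at most $\theta B$.

*Type 3: all remaining frames.* Let $u$ be the vector chosen in line 2. By diminishing returns and monotonicity,
$$G_t\le g_t(u+y_t^*)+\sum_jy_{jt}^*\Delta_jg_t(u)\le\frac{G_t}2+\theta\sum_jc_j\mu_j\bar y_j^*.$$
Line 2 gives $\theta\sum_jc_j\mu_jp_j\le G_t$. So the coordinates with $p_j\ge4\bar y_j^*$ contribute at most $G_t/4$ to the last term, and
$$G_t\le4\theta\sum_{j:\,p_j<4\bar y_j^*}c_j\mu_j\bar y_j^*.\tag{13}$$

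Fix a lease of $j$ and consider its type 3 frames with $p_j<4\bar y_j^*$. At the first of them, the additive part of line 4 leaves $p_j\ge\bar y_j^*/n$. Each of them then multiplies $p_j$ by
$$1+\alpha\mu_j\ge(1+\alpha)^{\mu_j}=(4n)^{\mu_j/4}.$$
Before the last of them, $p_j$ is still below $4\bar y_j^*$. The values $\mu_j$ at all but the last therefore sum to at most 4, and at all of them to at most 5. By (13), this type contributes at most $20\theta B$.

The total is at most $2Q(y^*)+21\theta B$, which proves (12).

**Step 2: Provisioning cost.** Line 4 increases $c\cdot p$ by
$$\frac{G_t}\theta+\alpha\sum_jc_j\mu_jp_j+\frac{\alpha G_t}{\theta n}\sum_j\mu_j\le(1+2\alpha)\frac{G_t}\theta.$$
The reserve $r$ is nondecreasing within each lease, and $\mathbb E\,\bar r_v$ is $R$ times the final value of $p_j$ in $v$. By (12),
$$\mathbb E\sum_vc_v\bar r_v\le42R(1+2\alpha)\,\mathrm{OPT}=O(\sqrt n)\,\mathrm{OPT}.\tag{14}$$

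The reserve of lease $v$ is held during the steps of $v$ after the first, and during the first step of the next lease. The prices of these steps sum to at most $(1+\rho)c_v$, and the switching cost is at most $c_v\bar r_v$. As in Appendix C, delaying $z$ increases its provisioning cost by at most $\rho P(z)$. The function $P$ is subadditive, and truncation at $C$ cannot increase it. By (5) and (14),
$$\mathbb EP(y)\le(1+\rho)\,\mathbb EP(z)+(2+\rho)\,\mathbb E\sum_vc_v\bar r_v=O\big((1+\rho)\sqrt n\big)\,\mathrm{OPT}.$$

**Step 3: Service cost.** For every $u\in\mathbb Z_{\ge0}^n$,
$$\sum_jp_j\Delta_jg_t(u)\ge g_t(u)-G_t.\tag{15}$$
Indeed, both sides are unchanged when $u$ is replaced by $u\wedge C$. If $g_t(u)\le G_t$, the right side is nonpositive. Otherwise $u\wedge C$ fails the condition in line 2, so the left side exceeds $g_t(u)$.

Let $q$ be the vector of Algorithm 2 at the end of frame $t-1$. Since $q\ge p$, inequality (15) also holds for $q$. The reserve $r_{t-1}$ has independent Poisson coordinates with means $Rq_j$, and it is independent of $z$.

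Condition on $z_{t-1}$. Let $X_s$ consist of independent Poisson processes with rates $q_j$, and put $\psi(s)=\mathbb E\,g_t(z_{t-1}+X_s)$. Then
$$\psi'(s)=-\mathbb E\sum_jq_j\Delta_jg_t(z_{t-1}+X_s)\le G_t-\psi(s).$$
So the conditional expectation of $g_t(y_t)$ is $\psi(R)\le G_t+e^{-R}g_t(z_{t-1})$.

Inequality (11), with $z_{t-1}$ in place of $y_t$, gives $\sum_tg_t(z_{t-1})\le\theta\,\mathrm{Cost}(z)$. As $e^{-R}=(n+1)^{-1/2}$, (5) and (12) yield
$$\mathbb EQ(y)\le(42+256)\,\theta\,\mathrm{OPT}.$$
Together with Step 2, this proves the first claim.

**Step 4: Posted prices.** If $b_t$ is known before frame $t$, so are the resources whose leases begin at $t$. Set those coordinates of $z_{t-1}$ and $r_{t-1}$ to zero when forming $y_t$. Now $y$ vanishes at the first step of each lease and is nondecreasing within it. Hence
$$P(y)\le2\sum_vc_v(\bar z_v+\bar r_v).$$
Lemma 2 gives $\sum_vc_v\bar z_v\le2P(z)$, so $\mathbb EP(y)=O(\sqrt n)\,\mathrm{OPT}$.

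Step 3 applies with $p$ in place of $q$ and with the modified $z_{t-1}$. The increases from these modified vectors to $z_t$ have total $c$-weight $\sum_vc_v\bar z_v\le2P(z)$. The bound $\theta\,\mathrm{Cost}(z)$ therefore becomes $2\theta\,\mathrm{Cost}(z)$, and $\mathbb EQ(y)=O(\theta)\,\mathrm{OPT}$. □

### E. Proofs of Theorems 4 and 5

Throughout, $C_j=c_j=1$, and we identify a decision with the set of resources that are on. For the randomized bounds, it suffices by averaging to give a random input that is hard for every deterministic algorithm.

**Lemma 3.** *For every even $k$ with $2\le k\le n$, there is a list $\mathcal S_0$ of $2^k$ subsets of $J$, each of size $k$, with the following property. For every $U\subseteq J$ with $|U|\le n/64$, at most $n/k$ entries $S$ satisfy $|S\cap U|\ge k/2$.*

*Proof.* Choose the entries independently and uniformly. For a fixed $U$, an entry has $|S\cap U|\ge k/2$ with probability at most $2^k64^{-k/2}=4^{-k}$. Put $l=\lfloor n/k\rfloor+1$. The probability that some $U$ has $l$ such entries is at most $2^n2^{kl}4^{-kl}<1$. □

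*Theorem 4.* Set $d_j=\theta$ and use one slot per frame. For nonempty $E\subseteq J$, a *frame of type $E$* places one unit of workload at a cloudlet in $E$. Delays are zero within $E$ and from each cloudlet to itself, and equal to $\theta$ otherwise. Its service cost is zero if some VM in $E$ is on, and $\theta$ otherwise.

*Part 1.* We may assume that $n$ is large. Let $k$ be the least even integer with $k\ge2\sqrt n$. In round $i=1,\dots,k$, keep a uniformly random half $\mathcal S_i$ of $\mathcal S_{i-1}$. Then present $\lceil n/\theta\rceil$ frames of each type $E$ that meets every entry of $\mathcal S_i$. The last surviving entry serves all frames at no loss, so $\mathrm{OPT}\le k$.

Let $U_i$ be the set of cloudlets that the algorithm has used by the end of round $i$. Call the round *good* if $|U_i|\le n/64$ and $U_i$ contains an entry of $\mathcal S_i$.

If some round is not good, the algorithm pays at least $n/64$. Indeed, if $|U_i|>n/64$, its switching cost is that large. If $U_i$ contains no entry of $\mathcal S_i$, then type $J\setminus U_i$ was presented and caused a loss of at least $n$.

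An entry is *captured* in the first good round $i$ in which it lies in $\mathcal S_i$ and is contained in $U_i$. The sets $U_i$ increase, so by Lemma 3 at most $n/k$ entries are ever captured. Capture in round $i$ is determined by $\mathcal S_1,\dots,\mathcal S_i$. Afterwards the entry survives each halving with probability $1/2$. Counting the round of capture, it is therefore present in at most two rounds in expectation.

Every good round has a captured entry present. The expected number of good rounds is thus at most $2n/k\le k/2$, and with probability at least $1/2$ some round is not good. The expected cost is at least $n/128$, so the ratio is at least $n/(128k)=\Omega(\sqrt n)$.

*Part 2.* We may assume $\theta\ge1$. Use a single frame, which has type $\{1\}$ with probability $1/\theta$ and no workload otherwise. Every blind decision has expected cost at least 1, whereas $\mathbb E\,\mathrm{OPT}\le1/\theta$.

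*Part 3.* Repeatedly present the type consisting of the cloudlets not yet used, until the algorithm has paid at least $n$. Each frame costs it at least $\min\{1,\theta\}$, so this process ends. The types presented are nonempty and nested, so $\mathrm{OPT}\le1$. □

*Theorem 5.* Let $L=\lceil\log_2n\rceil$, and let $k$ be the least even integer with $k\ge\sqrt{(1+\rho)nL/\theta}$. Put $H=\lfloor k/L\rfloor$. For large $n$, the assumptions give $n^{1/4}\le k\le n$ and $H\ge2$.

For $t=1,\dots,H$, let $\mathcal S_t$ be a uniformly random $2^{-L}$ fraction of $\mathcal S_{t-1}$. Independently, choose a last step $t^*$ uniformly from $\{1,\dots,H\}$. Before $t^*$, prices are zero and
$$g_t(U)=\theta\min_{S\in\mathcal S_t}|S\setminus U|.$$
At $t^*$, all prices equal $\rho$ and the service cost is zero. This input satisfies (2). Holding an entry of $\mathcal S_{t^*-1}$ and releasing it at $t^*$ shows that $\mathrm{OPT}\le k$.

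Let $U_t$ be the set that the algorithm would hold at step $t$ if $t^*\ge t$. It depends only on $\mathcal S_1,\dots,\mathcal S_{t-1}$. Fix $t\le H/2$ and condition on these lists.

- Suppose $|U_t|>n/64$. With probability $1/H$ we have $t^*=t$, and then the total provisioning cost is at least $(1+\rho)n/64$. These events are disjoint for different $t$.
- Suppose $|U_t|\le n/64$. At most $n/k$ entries have half their elements in $U_t$. The probability that any of them survives is at most $2^{-L}n/k\le1/2$. Also $\Pr[t^*>t]\ge1/2$. The expected service cost at step $t$ is therefore at least $\theta k/8$.

The expected cost is at least
$$\Big\lfloor\frac H2\Big\rfloor\min\Big\{\frac{(1+\rho)n}{64H},\ \frac{\theta k}8\Big\}.$$
Dividing by $k$ gives $\Omega\big(\min\{(1+\rho)n/k,\ \theta k/L\}\big)$, which is the claimed bound. □
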